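\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\QIFone}{\mathrm{QIF1}}
\newcommand{\QIFtwo}{\mathrm{QIF2}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\SP}{\sharp\mathrm{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Lower Bounds for Dynamic Leakage on Typical Runs\\
{\it\large Programs in Which Each Output Bit Reads Two Bits}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Dynamic Leakage on Typical Runs}
\institute{}
\maketitle

\begin{abstract}
Dynamic leakage measures how much one observed output of a program reveals about
its secret input. Chu, Hashimoto and Seki defined two such measures, QIF1 and
QIF2, and proved both $\SP$-hard for loop-free Boolean programs. A monitor,
however, meets only the outputs that are actually produced, and for very simple
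programs the outputs known to be hard almost never occur.

We prove lower bounds on typical runs of programs with $n$ uniformly distributed
secret bits in which each output bit depends on at most two bits. With one bit,
both measures are trivial. For one explicit family of deterministic programs,
computing the leakage exactly on any inverse-polynomial fraction of the runs is
$\SP$-hard under randomized reductions. For programs with fair coins and some
constant $c>0$, estimating QIF1 within $cn$ bits on two thirds of the runs is
NP-hard under randomized reductions. Finally, for a family of deterministic
programs of linear size, the pre-image of the observed output requires DNNF size
$2^{\Omega(n)}$ on all but an exponentially small fraction of the runs.

\keywords{Quantitative information flow \and Dynamic leakage \and
Average-case complexity \and Model counting.}
\end{abstract}

\section{Introduction}

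Most useful programs reveal something about their secrets, and quantitative
information flow (QIF) asks how much \cite{Sm09}. The classical measures average
over all executions. \emph{Dynamic leakage} \cite{Bi16} concerns the single output
that has been observed, and is meant to be evaluated by a monitor at run time.
Chu, Hashimoto and Seki \cite{CHS19} defined two measures of dynamic leakage, QIF1
and QIF2. They proved that computing either is $\SP$-hard for deterministic
loop-free programs with uniformly distributed secrets. They also built a tool
based on model counting, and suggested two ways to make it faster: approximation,
and compiling the program into d-DNNF in advance.

Their hardness proof uses one output bit that evaluates an arbitrary formula. We
ask how simple the output bits can be while the monitor's task stays hard. Call a
program \emph{$\ell$-local} if each output bit depends on at most $\ell$ secret
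bits and coins. Worst-case hardness for $\ell=2$ is immediate, but it says little
about monitoring.

\begin{example}\label{ex:and}
Given a graph $H$, take a secret bit $S_u$ for every vertex, and for every edge
$uv$ the command
\begin{quote}
$O_{uv}\gets S_u\wedge S_v$.
\end{quote}
The secrets that give the all-zero output are the independent sets of $H$, and
counting them is $\SP$-complete \cite{Va79}. But if $H$ has $\mu$ disjoint edges,
this output has probability at most $(3/4)^\mu$. In an ordinary run, each output
$1$ reveals two secret bits, and these reveal all their neighbors. Every edge
added to make the instance harder also helps to solve it.
\end{example}

We show that hardness can survive this effect. All our programs are 2-local, and
$n$ denotes the number of secret bits, which are uniformly distributed. We make
three contributions.
\begin{itemize}
\item For one explicit family of deterministic programs, computing the leakage
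exactly on a $1/\mathrm{poly}(n)$ fraction of the runs is $\SP$-hard under
randomized reductions (Theorem~\ref{th:exact}). No compiled form of polynomial
size and query time can do this either, unless
$\mathrm{P}^{\SP}\subseteq\mathrm{P/poly}$.
\item For programs with fair coins and some $c>0$, estimating QIF1 within $cn$
bits on two thirds of the runs is NP-hard under randomized reductions
(Theorem~\ref{th:approx}). QIF1 was proposed in \cite{CHS19} as the cheaper
measure. Yet a reduction of the same form for QIF2 would collapse the polynomial
hierarchy.
\item For a family of deterministic programs of size $O(n)$, the pre-image of the
observed output needs DNNF size $2^{\Omega(n)}$ on almost every run
(Theorem~\ref{th:dnnf}). This bound is unconditional.
\end{itemize}
Locality two is optimal in all three results. They rest on one gadget, a chain of
$k$ bits between two secret bits. When both ends are $0$, the chain leaves a
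constraint between them with probability $(k+1)2^{-k}$. It exposes an end of value
$0$ only if its $k$ bits are all equal, which has probability $2^{1-k}$. The ratio
grows with $k$, so constraints can accumulate while few zeros are exposed.

\medskip\par\noindent
{\bf Related work}
The \emph{complexity of static QIF} for Boolean programs was studied by Yasuoka
and Terauchi \cite{YT11} and by Chadha and Ummels \cite{CU12}. Compilation in
advance for dynamic leakage was implemented in \cite{CHS19b}, and another dynamic
measure appears in \cite{SAF25}.

For \emph{local functions}, the perfect randomized encodings of Applebaum, Ishai
and Kushilevitz \cite{AIK06} preserve pre-image sizes. They therefore carry the
proof in \cite{CHS19} to every run of a 4-local program. This route does not reach
locality two: such encodings also preserve hardness of inversion, and 2-local
functions are inverted by solving 2-SAT \cite{Go00}. One-way functions of locality
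three exist under coding assumptions (see \cite{AIK18}). Dvir et al.\
\cite{DGRV11} studied the entropy of low-degree maps, and Watson \cite{Wa15}
showed that full independence and exchangeability of the outputs of a 2-local map
can be decided in linear time. We know of no earlier hardness result for the
pre-image size of a random output of a 2-local function.

\emph{Average-case hardness of counting} goes back to Lipton's work on the
permanent \cite{Li91}. Cai, Pavan and Sivakumar \cite{CPS99} reached
inverse-polynomial success rates by combining list decoding with downward
self-reducibility, and Theorem~\ref{th:exact} follows their plan. Gamarnik and
K{\i}z{\i}lda\u{g} \cite{GK21} applied it to a partition function whose random
weights are nearly uniform modulo a prime. In those problems the random weights
are the input. Here a run of the program has to produce both the weights and a
hard graph. We also borrow two gadget ideas: attaching paths to change vertex
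weights \cite{Va01}, and blowing up vertices so that hardness withstands random
deletions \cite{BRS19}. Theorem~\ref{th:dnnf} uses the DNNF lower bounds of
\cite{BCMS14,ACMS20}.

\medskip\par\noindent
{\bf Organization:}
Section~\ref{sec:notions} recalls the two measures. Section~\ref{sec:complexity}
gives the construction and the two hardness results. Section~\ref{sec:mc} treats
compilation, and Section~\ref{sec:concl} concludes.

\section{Notions for Dynamic Leakage}\label{sec:notions}

Let $p(s)$ be the prior probability of a secret $s$, and $p(o)$ the probability of
an output $o$. The \emph{pre-image} $\pre(o)$ is the set of secrets with
$p(s|o)>0$. The measures of \cite{CHS19} are
\[
\QIFone(o)=-\log\sum_{s\in\pre(o)}p(s),\qquad \QIFtwo(o)=-\log p(o),
\]
with logarithms to base two. They coincide for deterministic programs. Throughout
this paper the secret is uniform on $\{0,1\}^n$, so that
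\begin{equation}\label{eq:qif1}
\QIFone(o)=n-\log|\pre(o)|.
\end{equation}

We will express these quantities by independent sets. For a graph $J$ with vertex
weights $\lambda$, let
\[
Z_J(\lambda)=\sum_{X\text{ independent in }J}\ \prod_{u\in X}\lambda_u .
\]
Giving a vertex weight $0$ has the same effect as deleting it. We write $\ind(J)$
for the number of independent sets of $J$, and $\alpha(J)$ for their largest size.

\section{Complexity Results}\label{sec:complexity}

\subsection{Program model}

We use a fragment of the loop-free Boolean programs of \cite{CHS19}, and write $0$
and $1$ for the truth values. A program first sets some local variables, its
\emph{coins}, by commands
\[
B\gets 1\ {}_{1/2}[]_{1/2}\ B\gets 0 .
\]
It then executes one assignment $O_t\gets e_t$ for each output bit, where $e_t$ is
an expression over the secret bits and coins. It is \emph{$\ell$-local} if each
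$e_t$ contains at most $\ell$ variables, and \emph{deterministic} if it has no
coins. A \emph{run} is an assignment to the secret bits and coins. Runs are always
drawn uniformly.

The output of a 1-local program fixes some bits and leaves the others free. Then
$\QIFone$ is the number of fixed secret bits, and $\QIFtwo$ is the number of all
fixed bits. So two is the least locality at which a lower bound is possible.

\subsection{Assumptions and overview}

\begin{enumerate}
\item[(A1)] As in \cite{CHS19}, an exact answer is the probability inside the
logarithm. For a deterministic program this amounts to $|\pre(o)|$.
\item[(A2)] A \emph{monitor} is a randomized algorithm that receives the program,
the output, and even the run itself. Its success probability is taken over the run
and its own random choices.
\end{enumerate}
A lower bound under (A2) also holds for monitors that do not see the run.
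Table~\ref{tbl:results} lists the results. They are asymptotic, and the constants
in the construction are very large.

\begin{table}[h]
\caption{Lower bounds for 2-local programs with uniform secrets. Hardness is under
randomized reductions.}\label{tbl:results}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
programs & task & fraction of runs & lower bound\\ \hline
deterministic & exact $\QIFone=\QIFtwo$ & $1/\mathrm{poly}(n)$ &
$\SP$-hard (Theorem~\ref{th:exact})\\ \hline
with fair coins & $\QIFone$ within $cn$ bits & $2/3$ &
NP-hard (Theorem~\ref{th:approx})\\ \hline
deterministic & DNNF for $\pre(o)$ & all but $2^{-\Omega(n)}$ &
size $2^{\Omega(n)}$ (Theorem~\ref{th:dnnf})\\ \hline
\end{tabular}
\end{table}

\subsection{Programs built from chains}\label{sec:chains}

A \emph{chain} from a bit $u$ to a bit $v$ has $k$ fresh \emph{chain bits}
$r_1,\dots,r_k$. Writing $(z_0,\dots,z_{k+1})=(\neg u,r_1,\dots,r_k,v)$, its
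commands are
\[
O_t\gets\neg z_t\wedge z_{t+1}\qquad(0\le t\le k).
\]
Thus the chain reports where the sequence $z$ rises. It is \emph{silent} if all
its outputs are $0$, and then we give both of its ends the \emph{weight} $k+1$.
Otherwise let $i$ and $j$ be the least and the greatest $t$ with $O_t=1$. Then the
end at $u$ has weight $i$, and the end at $v$ has weight $k-j$.

Let $G$ be a graph on $N$ vertices with all degrees between one and three. Fix
$0<\theta\le1/12$ and integers $k$ and $L\ge0$, and put
$M=\lfloor\theta2^k/12\rfloor$. The 2-local program $P(G,\theta,k,L)$ has the
following parts.
\begin{itemize}
\item For each vertex $a$ there is a \emph{cloud} $C_a$ of $M$ secret bits, called
\emph{hubs}.
\item For each edge $ab$, oriented arbitrarily, there is a chain from every hub of
$C_a$ to every hub of $C_b$. These chains are the \emph{links}.
\item From each hub there are $L$ chains to the constant $0$, called its
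\emph{tails}.
\end{itemize}
In the \emph{deterministic version} the chain bits are secret bits. In the
\emph{probabilistic version} they are coins.

Fix a run with output $o$. Let $\beta_u$ be the product of the weights of all
chain ends at the hub $u$. For an assignment $x$ to the hubs, let $w_o(x)$ be the
number of assignments to the chain bits that produce $o$ together with $x$. We use
the convention $0^0=1$.

\begin{lemma}\label{lm:count}
If $x$ sets both ends of a silent link to $1$, then $w_o(x)=0$. Otherwise
\[
w_o(x)=c_o\prod_u\beta_u^{\,1-x_u},
\]
where $c_o$ is a positive rational computable from $o$ in polynomial time, whose
numerator and denominator have no prime factor above $k+1$.
\end{lemma}
(Proof) Different chains have disjoint chain bits, so it suffices to count for one
chain whose ends have values $x_u$ and $x_v$.

The chain is silent exactly when $z$ is non-increasing. This leaves $k+1$ choices
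for $(x_u,x_v)=(0,0)$, one for $(0,1)$, one for $(1,0)$, and none for $(1,1)$. In
the first three cases the number is $(k+1)^{-1}(k+1)^{1-x_u}(k+1)^{1-x_v}$.

Otherwise the output fixes the rises, and $z$ is non-increasing between them. The
segment $z_0,\dots,z_i$ ends in $0$. It has one possible value if $x_u=1$, and $i$
possible values if $x_u=0$. Likewise $z_{j+1},\dots,z_{k+1}$ has $(k-j)^{1-x_v}$
possible values. Between consecutive rises $t<t'$ there are $t'-t-1\ge1$ choices,
whatever $x$ is. For a tail, the factor from the constant end is positive and goes
into $c_o$. \qed

\medskip
We speak of \emph{0-hubs} and \emph{1-hubs} according to their values in the run.
Since the run produces $o$, every 0-hub has $\beta_u\ne0$, and no silent link
joins two 1-hubs. A 0-hub is \emph{live} if no silent link joins it to a 1-hub.
The \emph{residual graph} $G_o$ has the live hubs as vertices and the silent links
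between them as edges. Lemma~\ref{lm:count} gives the following property.
\begin{quote}
$(*)$ Let $x$ arise from the hub values of the run by switching a set $X$ of live
hubs to $1$. Then $w_o(x)>0$ if and only if $X$ is independent in $G_o$.
\end{quote}

Next we show that $G_o$ usually keeps the shape of $G$. A cloud $C_a$ is
\emph{good} if it satisfies the following four conditions, and \emph{bad}
otherwise.
\begin{enumerate}
\item[(G1)] It has between $(\frac12-\theta)M$ and $(\frac12+\theta)M$ 0-hubs.
\item[(G2)] Each of its 1-hubs is a link end of weight $0$.
\item[(G3)] At most $\theta M$ of its links have $r_1=\dots=r_k$.
\item[(G4)] For every neighbor $b$ of $a$, and all $A\subseteq C_a$ and
$B\subseteq C_b$ of size at least $\theta M$, some link between $A$ and $B$ has
$r_1\ge\dots\ge r_k$.
\end{enumerate}
If $A$ and $B$ consist of 0-hubs, the link provided by (G4) is silent.

\begin{lemma}\label{lm:good}
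Fix $\theta$.
\begin{enumerate}
\item[(1)] A good cloud has at least $(\frac12-2\theta)M\ge4\theta M$ live hubs.
\item[(2)] There are $k_0$ and $\gamma>0$ such that, for $k\ge k_0$, each cloud is
bad with probability at most $e^{-\gamma M}$.
\item[(3)] For every $\delta>0$ and every sufficiently large constant $k$, with
probability $1-2^{-\Omega(N)}$ at most $\delta N$ clouds are bad.
\end{enumerate}
\end{lemma}
(Proof) (1) A silent link with a 1-hub at one end has $r_1=\dots=r_k$. So by (G3)
at most $\theta M$ of the 0-hubs are not live.

(2) By Hoeffding's inequality, (G1) fails with probability at most
$2e^{-2\theta^2M}$. A 1-hub has at least $M$ link ends, each of weight $0$ with
probability $1/2$, independently. So (G2) fails with probability at most
$M2^{-M}$. The number of links counted in (G3) is binomial with mean at most
$3M^22^{1-k}\le\theta M/2$. By the Chernoff bound, (G3) fails with probability at
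most $e^{-\theta M/6}$. Finally, a link has non-increasing bits with probability
$(k+1)2^{-k}$, and $M2^{-k}\ge\theta/24$ for large $k$. Hence (G4) fails with
probability at most
\[
3\cdot4^M\exp\bigl(-\theta^2M^2(k+1)2^{-k}\bigr)
\le3\cdot4^M\exp\bigl(-\theta^3(k+1)M/24\bigr),
\]
which is below $3e^{-M}$ when $k\ge72/\theta^3$.

(3) Take $k$ so large that $e^{-\gamma M}\le\delta/2$. The number of bad clouds is
a function of $O(N)$ independent bits, and each bit affects at most two clouds.
The claim follows from McDiarmid's inequality. \qed

\medskip
For a graph $F$, let $F^\circ$ be obtained by inserting two new vertices into
every edge.

\begin{lemma}\label{lm:embed}
Let $G=F^\circ$, and let $F'$ be a subgraph of $F$. Suppose that the clouds of the
vertices of $F'$, and of the vertices inserted into its edges, are good. Then some
induced subgraph of $G_o$ is a subdivision of $F'$ with at least two inner
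vertices on every edge. It can be found in polynomial time.
\end{lemma}
(Proof) Let an edge $e=ab$ of $F'$ become the path $a,c,d,b$ in $G$. Consider the
components of the subgraph of $G_o$ induced by the live hubs of $C_c\cup C_d$.

Suppose each component has fewer than $\theta M$ hubs in $C_c$. Since $C_c$ has at
least $4\theta M$ live hubs, we can divide the components into two groups, each
with at least $\theta M$ hubs in $C_c$. No edge joins the groups, so by (G4) each
has fewer than $\theta M$ hubs in $C_d$. This contradicts Lemma~\ref{lm:good}(1).
Hence some component $K_e$ has at least $\theta M$ hubs in $C_c$. By (G4) it
misses fewer than $\theta M$ live hubs of $C_d$, so it has at least $\theta M$
hubs there too.

By (G4) again, fewer than $\theta M$ live hubs of $C_a$ have no neighbor in $K_e$,
and the same holds for $C_b$. Degrees are at most three. So for each vertex $a$ of
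$F'$ we can choose a live hub $u_a\in C_a$ that has a neighbor in $K_e$ for every
edge $e$ at $a$. For $e=ab$, choose a shortest path from $u_a$ to $u_b$ with inner
vertices in $K_e$. It has no chord, and it meets both $C_c$ and $C_d$. There are
no further edges among the chosen hubs, because links join only clouds that are
adjacent in $G$. \qed

\subsection{Deterministic case}

For $m\ge2$, let $W_m$ be the graph on the pairs $(a,b)\in\{1,\dots,m\}^2$ with
\emph{row edges} from $(a,b)$ to $(a,b+1)$, and \emph{cross edges} from $(a,b)$ to
$(b,a)$ for $a<b$. Its degrees are between one and three. Put $\theta=1/12$. Let
$k$ be the least even integer with $k\ge\max(k_0,4)$ and $2^k\ge m$, and put
$R=2^k$. Define $P_m$ as the deterministic version of
\[
P\bigl((W_m^\circ)^\circ,\ 1/12,\ k,\ R^{11}\bigr).
\]
Here $R$ and $M$ are $\Theta(m)$. There are $O(R^2)$ clouds and $O(R^3)$ hubs, and
$P_m$ can be written down in time polynomial in $m$.

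\begin{theorem}\label{th:exact}
Let $c>0$. Suppose that, for all large $m$, a polynomial-time monitor computes
$|\pre(o)|$ for a uniform run of the deterministic 2-local program $P_m$ with
probability at least $n^{-c}$, where $n$ is the number of secret bits of $P_m$.
Then $\mathrm{P}^{\SP}=\mathrm{BPP}$. If the monitor is instead a family of
polynomial-size circuits, then $\mathrm{P}^{\SP}\subseteq\mathrm{P/poly}$.
\end{theorem}

We prove the theorem after three preparations. Suppose all clouds are good. By
(G2), every 1-hub has $\beta_u=0$. So $w_o(x)>0$ forces $x_u=1$ on the 1-hubs, and
then $x_u=0$ on the 0-hubs that are not live. Summing Lemma~\ref{lm:count} over
$x$ gives
\begin{equation}\label{eq:Z}
|\pre(o)|=\kappa_o\,Z_{G_o}\bigl((\beta_u^{-1})_{u\text{ live}}\bigr),
\qquad\text{where }\kappa_o=c_o\prod_{u\text{ a 0-hub}}\beta_u .
\end{equation}
The tails affect the weights $\beta_u$ but not the graph $G_o$. We first show that
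$Z_{G_o}$ is hard at certain points. We then show that the tails make the point in
(\ref{eq:Z}) random modulo a prime.

\begin{lemma}\label{lm:weights}
Let $J$ be a subdivision of $W_m$ with at least eight inner vertices on every
edge, and let $H$ be a graph on a subset of $\{1,\dots,m\}$. In polynomial time
one can find weights $\lambda_u\in\{0,1,-1,-\frac12\}$ and a number $\sigma$ of
the form $\pm4^{-j}$ such that $Z_J(\lambda)=\sigma\cdot\ind(H)$.
\end{lemma}
(Proof) Index rows and columns by $0$ (not in the independent set) and $1$ (in
it), and let
\[
T=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad
D_\mu=\begin{pmatrix}1&0\\0&\mu\end{pmatrix}.
\]
Summing over the inner vertices of a path with inner weights $\mu_1,\dots,\mu_t$
leaves the matrix $TD_{\mu_1}\cdots TD_{\mu_t}T$ between its two ends. Direct
multiplication gives
\[
(TD_{-1})^3=-I,\qquad(TD_{-1/2})^4=-\tfrac14I,\qquad(TD_{-1})^2T=-D_{-1}.
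\]
The first identity is familiar from independence complexes \cite{Cs09}. For
$t\ge8$, both $t$ and $t-2$ are sums of threes and fours. So, up to a factor
$\pm4^{-j}$, each path can be given the matrix $T$ or the matrix $D_{-1}$. With
all inner weights $0$ it has the all-ones matrix.

Use $D_{-1}$ on the row edges. This forces the $m$ vertices $(a,\cdot)$ into a
common state, and multiplies state $1$ by $(-1)^{m-1}$. Give $(a,a)$ the weight
$(-1)^{m-1}$ if $a$ is a vertex of $H$, and $0$ otherwise. Give the other vertices
of $W_m$ the weight $1$. On the cross edge from $(a,b)$ to $(b,a)$, use $T$ if
$ab$ is an edge of $H$, and the all-ones matrix otherwise. The non-zero terms now
correspond to the independent sets of $H$, and all have the same value $\sigma$.
\qed

\medskip
For a prime $q>k+1$, let $\Gamma_q$ be the subgroup of $\FF_q^*$ generated by the
primes up to $k+1$. It contains every non-zero weight of a chain end.

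\begin{lemma}\label{lm:mix}
Fix an integer $C\ge6$. For all large $m$, one can find in polynomial time $m+1$
primes $q$ with $R^C<q\le2R^C$ that have two properties.
\begin{enumerate}
\item[(1)] $|\Gamma_q|\ge q/R^2$.
\item[(2)] At a 0-hub, the product of the weights of the $R^{11}$ tails equals
each element of $\Gamma_q$, modulo $q$, with probability between
$(1-qe^{-R/2})/|\Gamma_q|$ and $(1+qe^{-R/2})/|\Gamma_q|$.
\end{enumerate}
\end{lemma}
(Proof) Put $Q=R^C$. Let $\mathcal X$ be the set of integers
$\prod_\ell\ell^{e_\ell}$, where $\ell$ ranges over the primes up to $k+1$ and
$0\le e_\ell<R$. For large $m$ there are at least $C$ such primes, so
$|\mathcal X|\ge Q$. Call $q$ \emph{suitable} if $\mathcal X$ meets at least
$q/R^2$ residue classes modulo $q$. This can be tested in polynomial time by
computing the set of residues, one prime $\ell$ at a time.

A non-zero difference of two elements of $\mathcal X$ has $O(Rk^2)$ bits. It
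therefore has $O(Rk^2/\log Q)$ prime factors above $Q$, while the interval
$(Q,2Q]$ contains $\Omega(Q/\log Q)$ primes. So, on average over these primes, two
independent uniform elements of $\mathcal X$ are congruent with probability
$O(Rk^2/Q)$. As $k^2=o(R)$, this probability is at most $R^2/q$ for at least half
of the primes $q$. By the Cauchy--Schwarz inequality these primes are suitable.
There are more than $m$ of them, and every suitable prime satisfies (1).

Let $q$ be suitable, and consider the undirected Cayley graph of $\Gamma_q$
generated by the primes $\ell\le k+1$. Every ball of radius $\rho=(k+1)R$ contains
a translate of the residues of $\mathcal X$, and so has at least $q/R^2$ elements.
Balls centered at every $(2\rho+1)$-th vertex of a shortest path are disjoint.
Hence the diameter is at most $(2\rho+1)R^2\le R^4$.

A non-trivial character $\chi$ of $\Gamma_q$ has mean zero, so it takes a value at
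distance more than $1$ from $1$. By the diameter bound and the triangle
inequality, $|\chi(\ell)-1|\ge R^{-4}$ for some prime $\ell\le k+1$.

Let $Y$ be the weight of one tail at a 0-hub. The chain bits $0^i1^{k-i}$ give
$Y=i$ for $1\le i<k$, and $0^k$ gives $Y=k+1$. Since $k$ is not prime, both $Y=1$
and $Y=\ell$ have probability at least $1/R$. With an independent copy $Y'$,
\[
|\mathbb E\chi(Y)|^2=1-\tfrac12\,\mathbb E|\chi(Y)-\chi(Y')|^2\le1-R^{-10}.
\]
So every non-trivial Fourier coefficient of the product of $R^{11}$ independent
copies of $Y$ has modulus at most $e^{-R/2}$. Fourier inversion gives (2). \qed

\medskip
The third preparation is the list-decoding theorem of Sudan, Trevisan and Vadhan.

\begin{proposition}[\cite{STV01}]\label{pp:stv}
There are a constant $c_0$ and a randomized algorithm with the following property.
It is given oracle access to $g:\FF_q^v\to\FF_q$, a degree bound $d$, and
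$\delta>c_0\sqrt{d/q}$. In time $\mathrm{poly}(v,d,q,1/\delta)$ it outputs a list
of randomized oracle machines with the same time bound. If a polynomial $\Phi$ of
total degree at most $d$ agrees with $g$ on at least a $\delta$ fraction of the
points, then with probability at least $1/2$ some machine in the list, given the
oracle $g$, computes $\Phi$ at every point with bounded error. \qed
\end{proposition}

\subsubsection*{Proof of Theorem~\ref{th:exact}}

Let $\mathcal A$ be the monitor and $\eps=n^{-c}$, so that $1/\eps$ is polynomial
in $m$. Given a graph $H$ on $\{1,\dots,m\}$, we compute $\ind(H)$, which is a
$\SP$-complete task \cite{Va79}. Fix a sufficiently large constant $C$, depending
on $c$. Since $\ind(H)\le2^m$, by the Chinese remainder theorem it suffices to
find $\ind(H)$ modulo each prime $q$ of Lemma~\ref{lm:mix}.

Fix such a $q$, and let $h\le R^2$ be the index of $\Gamma_q$ in $\FF_q^*$. Since
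$\FF_q^*$ is cyclic, $y\mapsto y^h$ maps its uniform distribution to the uniform
distribution on $\Gamma_q$. Steps 1--3 form one \emph{trial}.

\smallskip\noindent
\emph{Step 1: fix a residual graph.}
Sample the hubs and the bits of the links. This determines $G_o$ and its vertex
set $V$. Also sample the tails of all hubs outside $V$. Call the sample
\emph{useful} if all clouds are good and $\mathcal A$ succeeds with conditional
probability at least $\eps/2$. The second condition holds with probability at
least $\eps/2$, by averaging. The first fails with probability $2^{-\Omega(m)}$,
by Lemma~\ref{lm:good}(2). So the sample is useful with probability at least
$\eps/3$.

Run the procedure of Lemma~\ref{lm:embed} with $F'=F=W_m^\circ$, and abandon the
trial if it fails. For a useful sample it finds an induced subgraph $J$ of $G_o$
that subdivides $W_m$, with at least $2+3\cdot2=8$ inner vertices on every edge.
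We analyze Steps 2 and 3 for a useful sample. They take polynomial time for any
sample.

\smallskip\noindent
\emph{Step 2: turn the monitor into a noisy oracle.}
Over $\FF_q$, let
\[
\Phi(y)=Z_{G_o}\bigl((y_u^h)_{u\in V}\bigr).
\]
Its degree is at most $d=h|V|=O(R^5)$. Define a random function
$g:\FF_q^V\to\FF_q$, with independent choices at different points. If some $y_u$
is $0$, put $g(y)=0$. Otherwise, for each $u\in V$, resample all tails of $u$
until $\beta_u\equiv y_u^{-h}\pmod q$. Give up after $qR$ attempts and put
$g(y)=0$; by Lemma~\ref{lm:mix}(2) this has probability $2^{-\Omega(m)}$. Pass the
completed run to $\mathcal A$, and let $g(y)$ be its answer divided by $\kappa_o$
modulo $q$. The division is possible because $q>k+1$. By (\ref{eq:Z}),
$g(y)=\Phi(y)$ whenever $\mathcal A$ is right.

Now let $y$ be uniform. It has no zero entry with probability at least
$1-|V|/q=1-o(1)$, and then the targets $y_u^{-h}$ are independent and uniform in
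$\Gamma_q$. The link ends contribute a fixed element of $\Gamma_q$ to $\beta_u$.
So by Lemma~\ref{lm:mix}(2), each assignment to the tails of $V$ is produced with
at least
\[
(1-o(1))\,(1+qe^{-R/2})^{-|V|}=1-o(1)
\]
times its uniform probability. The expected fraction of points where $g=\Phi$ is
thus at least $\eps/3$. With probability at least $\eps/6$, the fraction is at
least $\eps/6$. We simulate $g$ by generating each value when it is first
requested and storing it.

\smallskip\noindent
\emph{Step 3: decode.}
For large $C$ we have $\eps/6>c_0\sqrt{d/q}$, so Proposition~\ref{pp:stv} applies
with $\delta=\eps/6$. A machine that computes $\Phi$ evaluates $Z_{G_o}$ at every
point with entries in $\Gamma_q\cup\{0\}$, since $h$-th roots can be found by
exhaustive search.

Given an induced subgraph $H'$ of $H$, take the weights of Lemma~\ref{lm:weights}
for $H'$ on $J$, and weight $0$ on the rest of $V$. Replace each weight $-1$ by a
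variable $t$, and each weight $-\frac12$ by $t/2$. Then $Z_{G_o}$ becomes a
polynomial in $t$ of degree at most $|V|<|\Gamma_q|$. We can evaluate it at every
$t\in\Gamma_q$, because $2\in\Gamma_q$. Interpolating to $t=-1$ and dividing by
$\sigma$ gives $\ind(H')\bmod q$.

In this way every machine in the list yields a \emph{candidate} procedure for
$H'\mapsto\ind(H')\bmod q$. With probability $\Omega(\eps^2)$, a trial yields a
candidate that is right on every $H'$. Its error probability per call can be made
exponentially small by majority vote. After polynomially many trials, we hold such
a candidate with probability $1-2^{-m}$.

\smallskip\noindent
\emph{Step 4: select the right answer.}
We use downward self-reducibility in the standard way (see \cite{CPS99,Hi15}).
Each candidate stores its answers. Suppose two candidates disagree on a non-empty
graph $H'$. Choose a vertex $a$, let $N[a]$ consist of $a$ and its neighbors, and
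test both candidates against
\[
\ind(H')\equiv\ind(H'-a)+\ind(H'-N[a])\pmod q .
\]
If one fails, discard it. Otherwise they disagree on one of the two smaller
graphs, and we continue there. On the empty graph, discard a candidate that does
not answer $1$. Thus a disagreement on $H$ eliminates a candidate after $O(m)$
calls, and a correct candidate is never eliminated. When all remaining candidates
agree on $H$, their answer is $\ind(H)\bmod q$.

\smallskip
The whole algorithm takes polynomial time and errs with probability $o(1)$, so
$\mathrm{P}^{\SP}=\mathrm{BPP}$. It calls $\mathcal A$ only on $P_m$, which does
not depend on the edges of $H$. A circuit for $\mathcal A$ can therefore be
supplied as advice, which gives
$\mathrm{P}^{\SP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. \qed

\subsection{Probabilistic case}

When the chain bits are coins, $\pre(o)=\{x\mid w_o(x)>0\}$. The sizes of the
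weights no longer matter, and even a coarse estimate of $\QIFone$ becomes hard. We
need the following form of the PCP theorem.

\begin{proposition}[see \cite{BK99}]\label{pp:pcp}
There are rational constants $0<a<b$ such that it is NP-hard to distinguish
$\alpha(G)\ge bN_0$ from $\alpha(G)\le aN_0$, for graphs $G$ with $N_0$ vertices
and maximum degree three. \qed
\end{proposition}

\begin{theorem}\label{th:approx}
There are $c>0$ and a polynomial-time map from formulas $\varphi$ to pairs $(P,t)$
with the following properties. The program $P$ is 2-local with fair coins, has
$n\ge|\varphi|$ uniform secret bits, and has size $O(n)$. On all but a $2^{-cn}$
fraction of its runs,
\[
\begin{array}{ll}
\QIFone(o)<t-cn&\quad\text{if $\varphi$ is satisfiable,}\\
\QIFone(o)>t+cn&\quad\text{otherwise.}
\end{array}
\]
Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time monitor
estimates $\QIFone$ within $cn$ bits with probability $2/3$ for every such
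program.
\end{theorem}
(Proof) Map $\varphi$ to a graph with $N_0$ vertices by Proposition~\ref{pp:pcp},
taking disjoint copies if needed so that $N_0\ge|\varphi|$. Attach a new leaf to
every isolated vertex. The resulting graph $G$ has $N\le2N_0$ vertices and the
same independence number $\alpha$. Let $\eta$ be the binary entropy function, and
choose $\theta\le1/12$ with $3\theta+\eta(\theta)<(b-a)/16$. Choose a constant $k$
so that $M\ge1/\theta$ and Lemma~\ref{lm:good}(3) holds with $\delta=\theta$.

Let $P$ be the probabilistic version of $P(G,\theta,k,0)$. It has $n=NM$ secret
bits and size $O(n)$. On all but a $2^{-\Omega(n)}$ fraction of the runs, at most
$\theta N$ clouds are bad. Fix such a run.

For a lower bound on $|\pre(o)|$, take a maximum independent set of $G$ and keep
its good clouds. No link joins two of their hubs. By $(*)$, switching any subset
of their live hubs gives an element of $\pre(o)$. So
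\[
\log|\pre(o)|\ge(\alpha-\theta N)(\tfrac12-2\theta)M\ge\alpha M/2-3\theta n .
\]

For an upper bound, let $x\in\pre(o)$. By (G2), $x$ is $1$ on every 1-hub of a
good cloud. Call a good cloud \emph{heavy} if $x$ is $1$ on at least $\theta M$ of
its 0-hubs. By (G4) and Lemma~\ref{lm:count}, the heavy clouds form an independent
set of $G$. There are at most $2^N$ choices for this set. Given the set, $x$ has
at most $2^{(1/2+\theta)M}$ possible values on a heavy cloud, at most
$2^{\eta(\theta)M}$ on any other good cloud, and at most $2^M$ on a bad cloud. So
\[
\log|\pre(o)|\le N+\alpha(\tfrac12+\theta)M+\eta(\theta)n+\theta n
\le\alpha M/2+(3\theta+\eta(\theta))n .
\]

By (\ref{eq:qif1}), $\QIFone(o)$ differs from $n-\alpha M/2$ by less than
$(b-a)n/16$. Put $t=n-(a+b)N_0M/4$. Since $N_0M\ge n/2$, the value $n-\alpha M/2$
is at most $t-(b-a)n/8$ if $\varphi$ is satisfiable, and at least $t+(b-a)n/8$
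otherwise. This proves the claim for a sufficiently small $c\le(b-a)/16$.

Given a monitor, we decide satisfiability by sampling runs, comparing the
estimates with $t$, and taking the majority. \qed

\begin{remark}
No map as in Theorem~\ref{th:approx} exists for $\QIFtwo$, at any locality, unless
the polynomial hierarchy collapses. Indeed, the mean of $\QIFtwo$ is the Shannon
entropy of the output, and $0\le\QIFtwo(o)\le O(n)$ on every run. Such a map would
reduce satisfiability to deciding whether the output entropy of a circuit is at
most $t-1$ or at least $t+1$. That promise problem has statistical zero-knowledge
proofs and lies in $\mathrm{AM}\cap\mathrm{coAM}$ (see \cite{GV11}). Since
$\QIFone=\QIFtwo$ for deterministic programs, the coins cannot be removed from the
reduction either, under the same assumption.
\end{remark}

\section{Limits of Model Counting by Compilation}\label{sec:mc}

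A \emph{DNNF} is a circuit of $\wedge$-gates and $\vee$-gates over literals in
which the inputs of each $\wedge$-gate share no variable. The d-DNNFs and ordered
BDDs used in \cite{CHS19,CHS19b} are special cases, up to a constant factor in
size. Fixing variables, quantifying them existentially, and replacing them by
their negations do not increase the size of a DNNF \cite{Da01}. We use the
following bound, which extends one of Bova et al.\ \cite{BCMS14}.

\begin{proposition}[\cite{ACMS20}]\label{pp:dnnf}
If a graph $J$ has maximum degree at most three and treewidth $w$, then every DNNF
for $\bigwedge_{uv\in E(J)}(x_u\vee x_v)$ has size $2^{\Omega(w)}$. \qed
\end{proposition}

\begin{theorem}\label{th:dnnf}
For infinitely many $n$ there is a deterministic 2-local program of size $O(n)$,
with $n$ uniform secret bits, such that on all but a $2^{-\Omega(n)}$ fraction of
the runs every DNNF for $\pre(o)$ has size $2^{\Omega(n)}$.
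\end{theorem}
(Proof) Let $F$ be a cubic expander on $N_0$ vertices. Its treewidth is at least
$\tau N_0$ for a constant $\tau>0$ \cite{GM09}. The graph $F^\circ$ has $4N_0$
vertices. Choose a constant $k$ for which Lemma~\ref{lm:good}(3) holds with
$\theta=1/12$ and $\delta=\tau/8$, and take the deterministic version of
$P(F^\circ,1/12,k,0)$. Then $n=\Theta(N_0)$, and with probability
$1-2^{-\Omega(n)}$ at most $\tau N_0/2$ clouds are bad.

For each bad cloud delete one vertex of $F$: the vertex to which the cloud
belongs, or an end of the edge on which it lies. The remaining graph $F'$ has
treewidth at least $\tau N_0/2$. So does its subdivision $J$, which is an induced
subgraph of $G_o$ by Lemma~\ref{lm:embed}.

In a DNNF for $\pre(o)$, fix the hubs outside $J$ to their values in the run, and
quantify the chain bits existentially. By $(*)$, the result accepts exactly the
independent sets of $J$. Negating all variables gives a DNNF for the formula of
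Proposition~\ref{pp:dnnf}. \qed

\medskip
A DNNF for the whole input--output relation becomes one for $\pre(o)$ when the
output is fixed, and auxiliary variables of an encoding can be quantified away. So
Theorem~\ref{th:dnnf} applies whether compilation takes place before the run, as
proposed in \cite{CHS19}, or after the output is known. Theorem~\ref{th:exact}
covers all other compiled forms. However long the compilation takes, a structure
of polynomial size that answers queries in polynomial time is a polynomial-size
circuit.

\section{Conclusion}\label{sec:concl}

The $\SP$-hardness of dynamic leakage for deterministic programs with uniform
secrets extends to locality two, the least possible. Under randomized reductions,
it holds there for a fixed family of programs and any inverse-polynomial fraction
of the runs. The same construction limits both improvements suggested in
\cite{CHS19}. Compilation into DNNF can take exponential size on almost every run,
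and for programs with fair coins a small linear error in QIF1 is already NP-hard
to achieve on typical runs.

We leave three questions for future work: (1) whether Theorem~\ref{th:exact} holds
for the negation-free programs of Example~\ref{ex:and}, (2) whether it holds when
each secret bit is read only a bounded number of times, and (3) how large the
error constant in Theorem~\ref{th:approx} can be.

\end{document}
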